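# Lower Bounds on the Number of Phases for Fractional Covering Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer's approximation scheme for covering programs with $m$ bounded variables works in phases, and each phase can be run as one pass over the constraints. For unit costs and bounds it uses $O(\epsilon^{-2}\log m)$ phases, however many constraints there are. We determine how far this can be improved at moderate accuracy.

Consider randomized algorithms that read an arbitrarily long list of constraints in a fixed order and retain $s$ bits, where $m^2\le s\le 2^{m^\beta}$ for a constant $\beta<1$. For $(\ln\ln m)/\sqrt{\ln m}\le\epsilon\le O(1)$, the number of passes necessary and sufficient to find an exactly feasible $(1+\epsilon)$-approximate solution is
$$(1+o(1))\,\frac{\ln(m/\log s)}{\epsilon-\ln(1+\epsilon)} .$$
So in this range only the constant factor in the number of phases can be improved, even with subexponential memory. The lower bound holds for estimating the optimal value with a $\{0,1\}$ matrix, and uses superpolynomially many constraints. For $m^{-1/20}\le\epsilon\le 1/\sqrt{\log m}$ and $s\le2^{\sqrt m}$ we prove a lower bound of $\Omega(\epsilon^{-1}\log^{3/2}m)$, which we do not show to be tight.

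## 1 Introduction

**Problem Statement.** A covering problem with box constraints is a linear program
$$\min\ c^\top x\quad\text{subject to}\quad Ax\ge b,\quad 0\le x\le u, \tag{P}$$
with nonnegative data, $m$ variables and $n$ rows. In network design, $n$ is typically exponential in $m$. An algorithm can then store an iterate but not the rows, and useful bounds should not depend on $n$.

Fleischer [9], building on Garg and Könemann [10], finds an exactly feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in $O(\epsilon^{-2}\log(c^\top u))$ phases. Variables only increase during a phase, so a satisfied row stays satisfied. A phase can therefore be implemented by cycling once through the constraints in a fixed order [8, 9]. The network design algorithms of [9] use this to pay for separation once per phase.

We ask how many such cycles are needed by any algorithm of limited memory, whatever it computes along the way.

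**Our Contribution.** Let $\varphi(\epsilon)=\epsilon-\ln(1+\epsilon)$, and fix constants $\beta<1$ and $C$. For memory $m^2\le s\le2^{m^\beta}$ and accuracy $(\ln\ln m)/\sqrt{\ln m}\le\epsilon\le C$, we show that the answer is
$$(1+o(1))\ln(m/\log s)/\varphi(\epsilon).$$
With polynomial memory and $\epsilon\to0$ in this range, this is $(2+o(1))\,\epsilon^{-2}\ln m$.

The upper bound, in Section 2, is a sharp analysis of a multiplicative scheme of a known type. The main result is the lower bound, in Section 3. That section also proves a bound of
$$\Omega\bigl(\epsilon^{-1}\log m\cdot\min\{\epsilon^{-1},\sqrt{\log m}\}\bigr)$$
for $m^{-1/20}\le\epsilon\le1/16$ and $s\le2^{\sqrt m}$. Both lower bounds assume an adversarial fixed order and allow superpolynomially many rows. Section 4 transfers them to two network design relaxations.

The idea is as follows. The best available estimate of a hidden solution evolves as a martingale while the rows are read. Each row can be made to agree with the estimate held when that row arrives. To satisfy all rows at once, a variable must then be about as large as the *maximum* of its estimate over a pass. A martingale starting at 1 can have expected maximum close to $1+\epsilon$ while using only $\varphi(\epsilon)$ of the $\ln m$ available entropy.

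The difficulty is that a row has the same position in every pass, so the maxima of different passes must line up. We arrange this by letting each variable carry out its own search over the positions, one digit per pass. Each block of rows then depends on almost all of the hidden input. For this reason we reduce from a communication problem in the number-on-forehead model.

**Related Work.** Bhattacharya, Kiss and Saranurak [4] give a streaming algorithm for pure covering that uses $O(\epsilon^{-2}\log m)$ passes for each guess of OPT. It alternates the online update of Buchbinder and Naor [5] with rescaling. The scheme in Section 2 has the same form, and it freezes variables at their bounds as in [9].

Klein and Young [12] prove an iteration lower bound of order $\epsilon^{-2}\log m$ times the width, for Dantzig–Wolfe type methods only. Other methods can do better in $\epsilon$. Matching admits $O(\epsilon^{-1}\log|V|)$ streaming passes (see [1]). Diakonikolas and Kornowski [7] solve pure covering programs with $O(\epsilon^{-1}\log m\log(mn/\epsilon))$ matrix-vector products, and show that deterministic algorithms need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products. Our result shows that, in the range above, the $\epsilon^{-2}$ cannot be reduced in a pass bound that is logarithmic in $m$ and independent of $n$.

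Pass lower bounds are known for exact low-dimensional linear programming [2], and for integral set cover with the sets streamed [3]. We know of no earlier pass lower bound of order $\epsilon^{-2}$ for covering programs.

Tree pointer jumping is a familiar source of streaming lower bounds [6]. We use the number-on-forehead bound of Viola and Wigderson [13]. The function $\varphi$ appears in the sharp inequality of Harremoës [11], which gives $\varphi(\mathbb E\max_tX_t-1)\le\mathbb E[X_T\ln X_T]$ for positive martingales starting at 1. We do not use that inequality, but it explains our constant. Our extremal martingale is the classical example showing that Doob's inequalities are sharp.

### 1.1 Preliminaries and Notation.

We write $x(j)$ and $A(i,j)$ for entries, $|x|=\sum_jx(j)$, and $\mathbf 1$ for the all-ones vector. Minima of vectors are coordinatewise, and $\log$ has base 2. Program (P) is assumed feasible, with $b,c,u>0$ and integer entries of $\mathrm{poly}(m)$ bits. Throughout, $m$ is sufficiently large and $o(1)$ refers to $m\to\infty$.

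A *$p$-pass algorithm with memory $s$* knows $c$, $u$ and $\epsilon$, and reads the rows $(A(i),b(i))$ $p$ times in the same order. It retains at most $s\ge2$ bits between rows. Computation and random bits are free, and it must succeed with probability $2/3$.

An *$\epsilon$-estimate* is a number in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$. An *$\epsilon$-optimal solution* is an exactly feasible $x$ whose cost is an $\epsilon$-estimate. A *unit instance* has a $\{0,1\}$ matrix and $b,c,u$ all ones.

From $\varphi(\epsilon)=\epsilon^2\int_0^1 t(1+\epsilon t)^{-1}dt$ we get
$$\varphi(\epsilon)\ge\frac{\epsilon^2}{2(1+\epsilon)},\qquad \varphi(\epsilon)\le\varphi(a\epsilon)\le a^2\varphi(\epsilon)\quad\text{for }a\ge1. \tag{1}$$

## 2 Fractional Covering in Few Passes

### 2.1 The Approximation Scheme.

The scheme has an integer parameter $1\le r\le m$ that trades memory for passes.

A preliminary pass finds the largest optimal value $V_0$ of a single-row subproblem. The vector $x(j)=\min\{u(j),V_0/c(j)\}$ is feasible, so $V_0\le\mathrm{OPT}\le mV_0$. It suffices to store $V_0$ rounded to a power of two. This gives $O(\log^2m)$ guesses $V$, one of which satisfies $\mathrm{OPT}\le V\le(1+1/\ln m)\mathrm{OPT}$.

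We also guess a nonnegative integer vector $h$ with $|h|\le r-1$. There are at most $(m+1)^{r-1}$ choices. All pairs $(V,h)$ are run in parallel, and the cheapest recorded solution is returned.

A run uses $c(j)x(j)/V$ as its variables, so that its objective is $|x|$. Define $\epsilon'$ and $T$ by
$$(1+1/\ln m)(1+\epsilon'+1/m)=1+\epsilon,\qquad T=\Bigl\lfloor\frac{\ln(m/r)+3}{\varphi(\epsilon')}\Bigr\rfloor+1 .$$
After every assignment below, each $x(j)$ is rounded up to a multiple of $m^{-6}$. The run is abandoned if $|x|>m$.

> **PhaseCover$(V,h)$**
>
> 1. Set $x(j)\leftarrow h(j)/r+1/m$ for all $j$. Repeat steps 2–4 for $T$ phases.
> 2. For each row $i$ in turn, if $\min\{x+m^{-2}\mathbf 1,u\}$ violates it, define
> $$x_\tau(j)=\max\bigl\{x(j),\ \min\{u(j),\,x(j)e^{\tau A(i,j)}\}\bigr\},$$
> and set $x\leftarrow x_\tau$ for the least $\tau\ge0$ such that $\min\{x_\tau,u\}$ satisfies row $i$.
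> 3. Record $\min\{x+m^{-2}\mathbf 1,u\}$ if it is the cheapest so far.
> 4. Set $x\leftarrow x/|x|$.

### 2.2 Algorithm Analysis.

**Theorem 2.1** *For $\epsilon\ge1/\sqrt{\ln m}$, the scheme deterministically returns an $\epsilon$-optimal solution to (P). It uses at most $(1+o(1))(\ln(m/r)+3)/\varphi(\epsilon)+2$ passes and $O((m+1)^{r-1}m\log^3m)$ bits.*

Consider the correct guess $V$, and let $x^*$ be an optimal solution in the scaled variables, so $|x^*|\le1$. Define
$$D(x)=\sum_j\Bigl(x^*(j)\ln\frac{x^*(j)}{x(j)}-x^*(j)+x(j)\Bigr).$$
Every term is nonnegative. Applying this to $x/2$ also gives $D(x)\ge|x|/2-1$.

**Lemma 2.2** *Before rounding, an update in step 2 does not increase $D$. If $|x|\ge1$, step 4 decreases $D$ by at least $\varphi(|x|-1)$.*

*Proof:* Let $Q=\{j: x_\tau(j)<u(j)\}$. The right derivative of $D(x_\tau)$ in $\tau$ is $\sum_{j\in Q}A(i,j)(x_\tau(j)-x^*(j))$. While the row is violated,
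$$\sum_{j\in Q}A(i,j)x_\tau(j)<b(i)-\sum_{j\notin Q}A(i,j)u(j)\le\sum_{j\in Q}A(i,j)x^*(j),$$
so the derivative is negative. Step 4 changes $D$ by $|x^*|\ln|x|+1-|x|\le-\varphi(|x|-1)$. ∎

*Proof of Theorem 2.1:* Since $x$ only increases in step 2, every recorded solution is feasible. Each run stores $O(m\log m)$ bits.

Take $h(j)=\max\{\lceil rx^*(j)\rceil-1,0\}$, which has $|h|\le r-1$. Initially $|x|\le2$ and $x^*(j)\le(h(j)+1)/r\le(m/r)x(j)$. Hence $D\le\ln(m/r)+2$. Also $|x|\ge1$ throughout.

Each update raises some coordinate by more than $m^{-2}$, so a phase has at most $m^3$ updates. Each rounding adds at most $m^{-5}$ to $D$. Since $\epsilon'=(1-o(1))\epsilon$, we have $T=O(\log^2m)$, so all roundings together add less than 1. Thus $D\le\ln m+3$ and $|x|\le2\ln m+8$ throughout, and this run is not abandoned.

If step 2 ended with $|x|>1+\epsilon'$ in all $T$ phases, Lemma 2.2 would make $D$ negative. So some recorded solution has true cost at most $V(1+\epsilon'+1/m)\le(1+\epsilon)\mathrm{OPT}$. The pass bound follows from (1). ∎

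## 3 A Lower Bound for Zero-One Constraint Matrices

This section proves the following two theorems. The first is our main result.

**Theorem 3.1** *Fix $\beta<1$ and $C>0$. Let $s\le2^{m^\beta}$ and $(\ln\ln m)/\sqrt{\ln m}\le\epsilon\le C$. An algorithm with memory $s$ that finds an $\epsilon$-estimate on all unit instances with $m$ variables and at most $2^m$ rows needs at least $(1-o(1))\ln(m/\log s)/\varphi(\epsilon)$ passes.*

**Theorem 3.2** *Let $s\le2^{\sqrt m}$ and $m^{-1/20}\le\epsilon\le1/16$. The same task needs $\Omega(\epsilon^{-1}\log m\cdot\min\{\epsilon^{-1},\sqrt{\log m}\})$ passes.*

**Corollary 3.3** *In the range of Theorem 3.1, if also $s\ge m^2$, the optimal number of passes for finding an $\epsilon$-optimal solution to (P) is $(1+o(1))\ln(m/\log s)/\varphi(\epsilon)$.*

*Proof:* Use Theorem 2.1 with $r=\max\{1,\lfloor\log s/(2\log(m+1))\rfloor\}$. The memory is at most $s$, and $\ln(m/r)\le\ln(m/\log s)+O(\ln\ln m)$. Theorem 3.1 gives the matching bound. ∎

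### 3.1 Pointer Jumping.

Take the complete $N$-ary tree of depth $K$. For $0\le d<K$, the input $Z_d$ points each node of depth $d$ to one of its children. The input $Z_K$ gives each leaf a bit. The *value* of a node is the bit reached by following pointers from it.

There are players $0,\dots,K$, and player $d$ sees every input except $Z_d$. Players $0,\dots,K-1$ each broadcast $g\ge1$ bits, once and in this order. Player $K$ then outputs the value of the root. Random coins are public.

The next lemma is a small-error form of the theorem of Viola and Wigderson [13]. For completeness we include a proof, along the lines of their induction.

**Lemma 3.4** *Let $N\ge4$ and $R=\lceil2NK\ln N\rceil$. If a protocol errs with probability at most $R^{-K}/2$ on uniform inputs, then $g\ge N/(24K\ln N)^K$.*

*Proof:* A *$d$-protocol* has uniform inputs $Z_d,\dots,Z_K$. A helper who sees all of them first broadcasts a prefix-free message. Players $d,\dots,K-1$ then speak in order, and player $K$ outputs the values of *all* nodes of depth $d$. We show by induction that for $1\le d\le K$ there is a $d$-protocol in which

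- the helper's message has expected length at most $a_d=g(8R)^{d-1}$,
- the other messages have length $gR^d$, and
- the error probability is at most $R^{d-K}/2$.

For $d=1$, the helper sends the message of player 0. The others run the given protocol for all $N\le R$ values of $Z_0$.

Now take a $d$-protocol with $d<K$. Let $\Xi$ consist of its coins and $Z_{d+1},\dots,Z_K$. New coins supply a uniform candidate $Z$ for $Z_d$, and $R$ infinite lists of further independent uniform candidates. Let $\mu$ be the old helper's message on $(Z,\Xi)$. Let $Z^1,\dots,Z^R$ be the first entries of the respective lists that also produce $\mu$. Given $(\Xi,\mu)$, these are independent copies of $Z$. In particular, each has the same joint distribution with $\Xi$ as $Z$ does.

The new helper sends:

1. the message $\mu$;
2. the message of player $d$, which depends only on $\mu$ and $\Xi$;
3. the positions of $Z^1,\dots,Z^R$ in their lists;
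4. the values of the depth-$(d+1)$ nodes to which none of $Z^1,\dots,Z^R$ points.

The remaining players run the old protocol on each of $Z^1,\dots,Z^R$. If all runs are correct, player $K$ learns every value at depth $d+1$. The players' message lengths and the error bound are multiplied by $R$.

It remains to bound the helper's message. Its first part has conditional entropy $\mathsf H(\mu\mid\Xi)\le a_d$. Each list position is geometric with mean $1/\Pr[\mu\mid\Xi]$. A positive integer $z$ has a prefix-free code of length at most $2\log z+1$. By Jensen's inequality, each position therefore costs at most $2a_d+1$ bits in expectation.

Call a node of depth $d+1$ *light* if, given $(\Xi,\mu)$, the candidate $Z$ points to it with probability at most $1/(2N)$. A distribution $(q_1,\dots,q_N)$ has relative entropy $\frac1N\sum_v\psi(Nq_v)$ from the uniform one, where $\psi(z)=z\log z-(z-1)\log e$. Here $\psi\ge0$, and $\psi(z)>1/5$ for $z\le1/2$. The pointers of $Z$ are independent given $\Xi$, so their relative entropies sum in expectation to at most $\mathsf H(\mu\mid\Xi)$. Hence the expected number of light nodes is at most $5Na_d$.

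Any other node is missed by all $R$ candidates with probability at most $e^{-R/(2N)}\le N^{-K}$. So the new helper's expected length is at most
$$a_d+gR^d+R(2a_d+1)+5Na_d+1\le8Ra_d .$$
This completes the induction.

In the $K$-protocol, the helper's message alone determines $N^K$ uniform bits with probability at least $1/2$. Fano's inequality gives $a_K\ge N^K/2-1\ge N^K/4$. Since $8R\le24NK\ln N$, the lemma follows. ∎

### 3.2 From Martingales to Covering Programs.

Let $K=pk$. A *$(p,k)$-schedule of value $\rho$* consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ of a finite probability space, a nonnegative martingale $X_0,\dots,X_K$ of mean 1, and an $\mathcal F_K$-measurable *label* $I\in\{0,\dots,k-1\}$. We require
$$\mathbb E\bigl[X_{tk+i}\,\mathbb 1\{I=i\}\bigr]\ge\rho/k\qquad(0\le t<p,\ \ 0\le i<k). \tag{2}$$
Time $tk+i$ will correspond to reading block $i$ of the rows in pass $t$.

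**Lemma 3.5** *Let $0<\delta\le1/10$ and $M\ge1$. Suppose a $(p,k)$-schedule has value $\rho>(1+\epsilon)(1+4\delta)$ and satisfies $\mathbb E(X_K-M)^+\le\delta/k$. If*
$$m\ge20\,\delta^{-2}MkK(\log s+K\log m), \tag{3}$$
*then no $p$-pass algorithm with memory $s$ finds an $\epsilon$-estimate on all unit instances with $m$ variables and at most $2^m$ rows.*

*Proof:* Use the tree of Section 3.1 with $N=sm^{3K}$. By (3), $K\ln N\le m/600$.

*Labeling the tree.* Independently for each variable $j$, assign an atom of $\mathcal F_d$ to each node of depth $d$. The root receives a random atom of $\mathcal F_0$. Each child independently receives an atom drawn from the conditional distribution given its parent's atom. At a leaf $w$, let $X^w(j)$ and $I^w(j)$ be the values of $\min\{X_K,M\}$ and $I$ on its atom. Define
$$S(w,i)=\{j: I^w(j)=i\}.$$

Let $v\ne w$ be leaves whose last common ancestor has depth $d$, and let $i=d\bmod k$. Their atoms are independent given the atom of that ancestor. By the martingale property and (2),
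$$\mathbb E\bigl[X^v(j)\,\mathbb 1\{I^w(j)=i\}\bigr]\ge\mathbb E\bigl[X_d\,\mathbb 1\{I=i\}\bigr]-\delta/k\ge(1-\delta)\rho/k .$$
By Chernoff bounds for independent variables in $[0,M]$, each of the inequalities
$$\sum_{j\in S(w,i)}X^v(j)\ge(1-\delta)^2\frac{\rho m}{k},\qquad \sum_jX^v(j)\le(1+\delta)m \tag{4}$$
fails with probability at most $\exp(-\delta^2m/(3kM))$. There are $N^{2K}$ inequalities in all. By (3), some labeling satisfies every one of them, and we fix it. Every $S(w,i)$ is then nonempty, as one sees by taking a leaf $v$ that branches from $w$ at depth $i$.

*The instance.* Given $Z_0,\dots,Z_K$, call a leaf $w$ *$i$-eligible* if its bit is 1 and the path to $w$ follows $Z_d$ at every depth $d<K$ with $d\not\equiv i\pmod k$.

The rows come in blocks $0,\dots,k-1$. Block $i$ has one row for each leaf $w$. The row is $\sum_{j\in S(w,i)}x(j)\ge1$ if $w$ is $i$-eligible, and $|x|\ge1$ otherwise. This is a feasible unit instance with $kN^K\le2^m$ rows.

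Let $v$ be the leaf reached from the root. If its bit is 1, then $v$ is $i$-eligible for every $i$. The $k$ sets $S(v,i)$ are disjoint, so $\mathrm{OPT}\ge k$.

If its bit is 0, then every $i$-eligible leaf branches from $v$ at a depth congruent to $i$ modulo $k$. By (4), the vector $x=kX^v/((1-\delta)^2\rho m)$ satisfies the rows of all eligible leaves, and it has $|x|\ge1$. Capping its coordinates at 1 keeps all rows satisfied. Hence
$$\mathrm{OPT}\le\frac{(1+\delta)k}{(1-\delta)^2\rho}\le\frac{(1+4\delta)k}{\rho}<\frac{k}{1+\epsilon}.$$
So an $\epsilon$-estimate determines the value of the root.

*The protocol.* Block $i$ does not depend on $Z_{tk+i}$ for any $t<p$. Player $tk+i$ can therefore run the algorithm on block $i$ in pass $t$ and broadcast its memory. Player $K$ reads off the answer.

Taking the majority of $O(K\log R)$ independent copies reduces the error to $R^{-K}/2$. The messages then have length $g=O(sK\log N)=O(sm)$. But Lemma 3.4 gives $g\ge N/m^K\ge sm^2$, a contradiction. ∎

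### 3.3 Aligning the Passes.

We build schedules from a one-pass object. A *$B$-gadget of gain $\gamma\ge0$* consists of a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_B$ of a finite probability space, a nonnegative martingale $Y_0,\dots,Y_B$ of mean 1, and a $\mathcal G_B$-measurable *digit* $\pi$. The digit must be uniform on $\{0,\dots,B-1\}$ and independent of $Y_B$, and
$$\mathbb E[Y_d\mid\pi=d]\ge1+\gamma\qquad(0\le d<B).$$
Thus $\pi$ names a time at which the martingale tends to be high, but says nothing about where it ends.

**Lemma 3.6** *Take a $B$-gadget of gain $\gamma$, integers $L,W\ge1$, and numbers $0<\theta<1$ and $0<\kappa\le1$. There is an $(LW,B^L)$-schedule of value $1+\kappa(1-\theta)\gamma$ such that, for all $\lambda>0$,*
$$\mathbb E X_K^{1+\lambda}=\Bigl(1-\kappa+\kappa\,\theta^{-\lambda}\bigl(\mathbb E Y_B^{1+\lambda}\bigr)^L\Bigr)^W. \tag{5}$$

*Proof:* Divide the passes into $W$ windows of $L$ consecutive passes. Give each window the following independent objects:

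- a coin that makes the window *active* with probability $\kappa$;
- $L$ copies $(Y^1,\pi^1),\dots,(Y^L,\pi^L)$ of the gadget;
- a variable $\Lambda$ equal to $1/\theta$ with probability $\theta$, and to 0 otherwise.

The *factor* of the window is $\Lambda\prod_\ell Y_B^\ell$ if it is active, and 1 otherwise. Let $X_K$ be the product of all $W$ factors. It has mean 1, and (5) holds by independence.

A window *fires* if it is active and $\Lambda=0$. The label $I$ is the base-$B$ number $\pi^1\cdots\pi^L$ of the first window that fires, with $\pi^1$ most significant. If no window fires, $I$ is an independent uniform label.

We now define the filtration. Let $t$ be the $\ell$-th pass of its window, and let $i$ have digits $i_1\cdots i_L$. Then $\mathcal F_{tk+i}$ reveals all earlier windows, the coin of the current window, and its first $\ell-1$ gadgets. Of gadget $\ell$ it reveals nothing, $\mathcal G_{i_\ell}$, or everything, according as $i_1\cdots i_{\ell-1}$ is less than, equal to, or greater than $\pi^1\cdots\pi^{\ell-1}$. For $\ell=1$ the two strings are empty and equal. Finally, $\mathcal F_K$ reveals everything. The revealed information increases with time, so $X_d=\mathbb E[X_K\mid\mathcal F_d]$ is a martingale.

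To check (2), write $X_{tk+i}=UU'$, where $U$ is the product of the factors of the earlier windows. If the current window is inactive, $U'=1$. Otherwise $U'$ is $Y_B^1\cdots Y_B^{\ell-1}$ times $1$, $Y^\ell_{i_\ell}$ or $Y^\ell_B$, in the three cases above.

If an earlier window fired, then $U=0$. So we may replace $I$ by the label $I'$ obtained by ignoring the earlier windows. Since $U$ has mean 1 and is independent of $(U',I')$, the left side of (2) equals $\mathbb E[U'\mathbb 1\{I'=i\}]$.

Given that the current window does not fire, $U'$ has mean 1, and $I'$ is uniform and independent of $U'$. The conditional expectation is $1/k$.

Given that it fires, the event $I'=i$ forces the case of equal strings. The conditional expectation is then
$$\prod_{\ell'<\ell}\mathbb E\bigl[Y_B\mathbb 1\{\pi=i_{\ell'}\}\bigr]\cdot\mathbb E\bigl[Y_{i_\ell}\mathbb 1\{\pi=i_\ell\}\bigr]\cdot B^{-(L-\ell)}\ \ge\ \frac{1+\gamma}{k}.$$
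The window fires with probability $\kappa(1-\theta)$, which gives the claimed value. ∎

The windows let all $LW$ passes share $B^L$ blocks. A single search through all the passes would need more blocks than there are variables.

### 3.4 Two Gadgets.

The first gadget gives the sharp constant.

**Lemma 3.7** *Let $\gamma>0$, $0<\zeta<1$, $\rho=1+\gamma$ and $q=\lceil(2\rho/(\zeta\gamma))^{\rho}\rceil$. There is a $q^2$-gadget of gain $(1-\zeta)\gamma$ such that*
$$\ln\mathbb E Y_B^{1+\lambda}\le\lambda\bigl(\varphi(\gamma)+\lambda\gamma^2\bigr)\qquad\text{for }0<\lambda\le1/(2\gamma).$$

*Proof:* Let $f(z)=z^{-\gamma/\rho}/\rho$ on $(0,1]$. Its average over $(0,z]$ is $z^{-\gamma/\rho}$. Let $J$ be uniform on $\{1,\dots,q\}$, and let $F$ be the average of $f$ over $((J-1)/q,J/q]$. Then $\mathbb EF=1$. By Jensen's inequality,
$$\mathbb EF^{1+\lambda}\le\int_0^1f^{1+\lambda}=\frac{\rho^{-\lambda}}{1-\lambda\gamma}.$$
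We will have $Y_B=F$. The moment bound then follows from $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$.

Reveal $J$ from the top. For $0\le e<q$, let $\mathcal H_e$ be generated by $\max\{J,q-e\}$, and put $F_e=\mathbb E[F\mid\mathcal H_e]$. At the index $\tau=q-J$ we have $F_\tau=(J/q)^{-\gamma/\rho}$. Therefore
$$\mathbb EF_\tau\ge\int_{1/q}^1z^{-\gamma/\rho}\,dz=\rho\,(1-q^{-1/\rho}).$$

The index $\tau$ determines $F$, so we hide it with a random delay. Let $B=q^2$, and let $\Delta$ be independent and uniform on $\{-(q-1),\dots,B-1\}$. For $d<B$, let $\mathcal G_d$ reveal $\Delta$ and $\mathcal H_e$, where $e$ is $d-\Delta$ clipped to $[0,q-1]$. Let $\mathcal G_B$ reveal everything, and put $Y_d=\mathbb E[F\mid\mathcal G_d]$. Set $\pi=\Delta+\tau$ if this lies in $\{0,\dots,B-1\}$. Otherwise let $\pi$ be an independent uniform digit.

Given $J$, each digit $d$ equals $\Delta+\tau$ for exactly one value of $\Delta$, and in that case $Y_d=F_\tau$. So $\pi$ is uniform and independent of $J$, and
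$$\mathbb E[Y_d\mid\pi=d]\ge\frac{B}{B+q-1}\,\mathbb EF_\tau\ge\rho\,(1-2q^{-1/\rho})\ge1+(1-\zeta)\gamma. \qquad∎$$

*Proof of Theorem 3.1:* Implied constants may depend on $\beta$ and $C$. Put
$$H=\ln(m/\log s)\ge(1-\beta)\ln m,\qquad\zeta=(\ln\ln m)^{-1/5}.$$
Take the gadget of Lemma 3.7 with $\gamma=(1+4\zeta)\epsilon$. Apply Lemma 3.6 with
$$\kappa=1,\qquad\theta=\lambda=\zeta,\qquad L=\Bigl\lceil\frac{\ln(1/\zeta)}{\zeta\,\varphi(\epsilon)}\Bigr\rceil .$$
The schedule has value $1+(1-\zeta)^2(1+4\zeta)\epsilon\ge1+(1+\zeta)\epsilon$. This exceeds $(1+\epsilon)(1+4\delta)$ for $\delta=\zeta\epsilon/(5(1+\epsilon))$.

With $p=LW$, equations (5) and (1) give a constant $C_1$ such that
$$\zeta^{-1}\ln\mathbb EX_K^{1+\zeta}\le W\ln(1/\zeta)+p\bigl(\varphi(\gamma)+\zeta\gamma^2\bigr)\le(1+C_1\zeta)\,p\,\varphi(\epsilon).$$
Choose the largest $W$ for which the right side is at most $(1-\zeta)H$. Since $L\varphi(\epsilon)=O(\zeta^{-2})=o(H)$, we get
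$$p=(1-o(1))\,H/\varphi(\epsilon).$$

Let $M=e^{(1-\zeta)H}(k/\delta)^{1/\zeta}$. Then $\mathbb E(X_K-M)^+\le M^{-\zeta}\,\mathbb EX_K^{1+\zeta}\le\delta/k$.

It remains to verify (3). The lower bound on $\epsilon$ gives $\ln B=O(\ln\ln m)$ and
$$\ln k=L\ln B=O(\zeta^{-2}\epsilon^{-2}\ln\ln m)=O(\zeta^3\ln m).$$
Also $\ln p$ and $\ln(1/\delta)$ are $O(\ln\ln m)$. Since $\log s+K\log m\le2K\log m\log s$, the natural logarithm of the right side of (3) is at most
$$(1-\zeta)H+\ln\log s+O(\zeta^2\ln m)=\ln m-\zeta H+O(\zeta^2\ln m)<\ln m .$$
By Lemma 3.5, $p$ passes do not suffice. ∎

The second gadget loses a constant factor in the gain, but its digit is binary.

**Lemma 3.8** *For $0<\eta\le1$ there is a 2-gadget of gain $\eta/4$ with $\mathbb EY_2^2=1+\eta^2$.*

*Proof:* Let $\sigma$ be a uniform sign. Independently, let $\Delta$ equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Reveal $\Delta$ at time 0 and $\sigma$ at time $\Delta$, and put $Y_d=1+\eta\sigma\mathbb 1\{\Delta\le d\}$.

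Set $\pi=1$ if $\Delta=1$ and $\sigma=1$, or if $\Delta\ne1$ and $\sigma=-1$. Otherwise set $\pi=0$. Then $\pi$ is uniform and independent of $\sigma$. Moreover,
$$\mathbb E\bigl[\sigma\mathbb 1\{\Delta=0,\pi=0\}\bigr]=\tfrac18,\qquad\mathbb E\bigl[\sigma\mathbb 1\{\Delta\le1,\pi=1\}\bigr]=\tfrac14-\tfrac18=\tfrac18 .$$
So $\mathbb E[Y_d\mid\pi=d]=1+\eta/4$ for $d=0,1$. ∎

*Proof of Theorem 3.2:* Apply Lemmas 3.8 and 3.6 with
$$L=\Bigl\lfloor\min\Bigl\{\frac1{(16\epsilon)^2},\frac{\log m}{20}\Bigr\}\Bigr\rfloor,\quad\eta=\frac1{\sqrt L},\quad\theta=\frac12,\quad\kappa=16\epsilon\sqrt L,\quad W=\Bigl\lfloor\frac{\ln m}{50\kappa}\Bigr\rfloor .$$
The value is $1+2\epsilon$, which exceeds $(1+\epsilon)(1+4\delta)$ for $\delta=\epsilon/5$. By (5),
$$\mathbb EX_K^2\le(1-\kappa+2e\kappa)^W\le e^{5\kappa W}\le m^{1/10}.$$
So $M=m^{1/10}k/\delta$ gives $\mathbb E(X_K-M)^+\le\delta/k$.

We have $k\le m^{1/20}$, $\delta^{-1}\le5m^{1/20}$, $M\le5m^{1/5}$ and $K\le m^{1/10+o(1)}$. The right side of (3) is therefore at most $m^{19/20+o(1)}$. Lemma 3.5 rules out $p=LW=\Omega(\epsilon^{-1}\sqrt L\log m)$ passes. ∎

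## 4 Fractional Network Design

Two of the applications in [9] contain all unit instances.

**Corollary 4.1** *The bounds of Theorems 3.1 and 3.2 hold, in the same ranges of $\epsilon$ and $s$, for the following cut relaxations on a star with $m$ unit-cost edges:*

1. *rooted group Steiner tree, when the groups are read in a fixed order;*
2. *generalized Steiner network with an arbitrary $\{0,1\}$ requirement function $f$, when the sets $S$ with $f(S)=1$ are read in a fixed order.*

*Proof:* Identify variable $j$ with the edge from the center to leaf $j$. For a set $S$ of leaves, the cut constraint is $\sum_{j\in S}x(j)\ge1$. For the second problem, set $f(S)=1$ exactly on the supports of the rows. For the first, take the center as root and these supports as groups. Every cut separating a group from the root contains the edges to that group, so the other constraints are implied. ∎

**Amortizing within a phase.** The algorithms of [9] treat all constraints of one demand together, using a single modified flow computation. The proof of Lemma 3.5 uses the memory bound only at the boundaries between blocks. The lower bounds therefore hold even if each of the $k$ blocks is handled as a whole, with unlimited time and working space.

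**Exact feasibility and width.** Small width does not help when the box must be respected exactly. Add to each row of a unit instance one common variable of cost 0 and upper bound $m^2$, and raise every right-hand side to $m^2+1$. No point of the box now exceeds a requirement by more than a factor $1+1/m$. The new variable alone meets every row to within a factor $1-m^{-2}$. Yet the optimal value is unchanged, so both lower bounds still apply.

**Limits of the bounds.** Our results concern passes in a fixed order. They do not bound running time or the number of adaptive oracle calls. They also do not apply to survivable network design with pairwise requirements, whose whole input fits in polynomial memory. For $m^{-1/20}\le\epsilon\ll1/\sqrt{\log m}$, a gap remains between Theorem 3.2 and the $O(\epsilon^{-2}\log m)$ phases that [9] uses on unit instances.
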